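\documentclass[runningheads,envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\spnewtheorem{counterexample}[theorem]{Counterexample}{\itshape}{\rmfamily}
\newcommand{\Sys}{\mathcal{S}}
\newcommand{\ito}{\to_{\mathsf{i}}}
\newcommand{\lift}{\rightrightarrows}
\newcommand{\edl}{\operatorname{edl}}
\newcommand{\edh}{\operatorname{edh}}
\newcommand{\ta}{\mathsf{a}}
\newcommand{\tb}{\mathsf{b}}
\newcommand{\tc}{\mathsf{c}}
\newcommand{\td}{\mathsf{d}}
\newcommand{\tf}{\mathsf{f}}
\newcommand{\tg}{\mathsf{g}}

\title{A Short Proof that Innermost Rewriting is Slowest for
Non-Overlapping Linear Probabilistic Term Rewrite Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Innermost Rewriting is Slowest for Non-Overlapping Linear PTRSs}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Kassing, Frohn, and Giesl proved that a non-overlapping linear probabilistic
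term rewrite system is almost-surely terminating (AST) iff it is innermost AST,
and likewise for positive and strong AST. Their proof takes the limit of
infinitely many transformations of an infinite tree. We replace it by one
induction on the number of steps. The induction shows that for such systems and
every $n$, each innermost strategy minimizes the probability of reaching a normal
form within $n$ steps. All three equivalences follow at once.
\end{abstract}

\section{Introduction}

For a term rewrite system without overlaps, termination of innermost rewriting
implies termination of all rewriting \cite{ODonnell,Gramlich}. This is useful
because innermost termination tends to be easier to establish. The same question
arises for \emph{probabilistic term rewrite systems} (PTRSs) \cite{BG,ADY}, where
one asks for termination with probability $1$ (AST), for finite expected runtime
(PAST), or for a bound on the expected runtime that depends only on the start term
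(SAST). Here too, there are proof techniques designed for innermost rewriting
\cite{KG23}.

Kassing, Frohn, and Giesl \cite{KFG} showed that the absence of overlaps is no
longer enough in this setting. Their main theorem \cite[Thm.~17 and App.~B]{KFG}
states that the innermost and the full versions of AST, PAST, and SAST agree for
PTRSs that are non-overlapping and \emph{linear}. To prove it, they represent a
rewrite sequence as an infinite tree, follow an innermost redex along all
branches, and rebuild the tree so that this redex is contracted first. They repeat
this infinitely often and analyze the limit tree. For PAST and SAST, a further
argument tracks the depths of the leaves through all these trees. The journal
version \cite{KG25} adds results on expected complexity and more details of the
proofs, with the technical constructions again in an appendix. We know of no
other proof.

We give a proof of about one page that constructs no trees and transforms no
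rewrite sequences. Let $w_n(t)$ be the largest probability with which one can
perform $n$ steps from the term $t$. By induction on $n$, we show that for
non-overlapping linear PTRSs, every innermost step is an optimal first step for
this purpose. The induction step just exchanges two finite sums. Since we compare
with the \emph{optimum}, we never have to say how a sequence continues after two
steps have been swapped. The result compares innermost and full rewriting after
each number of steps, and thus it covers AST, PAST, and SAST together.

The ingredients have a history. Deriving a comparison of strategies from the
commutation of single steps is the idea of \emph{random descent}, which is due to
Newman \cite{Newman} and was developed by van Oostrom \cite{vO}. Faggian
\cite{Faggian} extended it to abstract probabilistic rewriting, and our
Thm.~\ref{thm:main} is a comparison of the kind studied there. Her local criteria
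concern multi-distributions and would still have to be verified for PTRSs; we do
not use them. The commutation in Lemma~\ref{lem:context} is the familiar analysis
of non-critical peaks \cite{BN}, and it also underlies the construction in
\cite{KFG}. Finally, the recursion for $w_n$ and the exchange of two steps are
standard tools in dynamic programming and stochastic scheduling \cite{Bertsekas}.
Our contribution is to combine these ideas into a direct proof, which relies on
none of the cited results.

Sect.~\ref{sec:prelim} and~\ref{sec:ptrs} fix the notation. The whole proof of the
main theorem is in Sect.~\ref{sec:inner}. The rest of Sect.~\ref{sec:relating}
reuses it for the criteria of \cite{KFG} on weak and leftmost-innermost
termination. In Sect.~\ref{sec:linearity} we also recover their criterion for
orthogonal spare systems on basic start terms, and we give a counterexample to
their two criteria based on simultaneous rewriting.

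\section{Preliminaries}\label{sec:prelim}

We use the standard notation for terms, positions, and substitutions \cite{BN}.
The signature may be infinite. We reserve a variable $\square$, the \emph{hole},
which occurs only in contexts. A \emph{context} $C$ is a term with \emph{at most}
one occurrence of $\square$, and $C[u]$ results from substituting $u$ for
$\square$. So if $C$ has no hole, then $C[u]=C$ for all $u$.

Consider a set of rules. A \emph{redex} is an instance of a left-hand side, and a
\emph{normal form} is a term containing no redex. A redex is \emph{innermost} if
its proper subterms are normal forms. The rules are \emph{non-overlapping} if no
non-variable subterm $\ell|_\chi$ of a left-hand side $\ell$ unifies with a
variable-renamed left-hand side $\ell'$, except when $\chi=\varepsilon$ and $\ell$
and $\ell'$ belong to the same rule. A term is \emph{linear} if no variable occurs
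twice in it.

\section{Probabilistic Term Rewriting}\label{sec:ptrs}

Our definitions agree with those of \cite{KFG}. A \emph{multi-distribution} is a
finite multiset $\mu=\{p_1:t_1,\dots,p_m:t_m\}$, written $\{p_j:t_j\}_j$, of terms
$t_j$ with probabilities $p_j>0$ that sum to $1$. Let $|\mu|$ be the sum of those
$p_j$ where $t_j$ is a normal form. We extend every real-valued function $h$ on
terms to multi-distributions by $h(\mu)=\sum_j p_j\,h(t_j)$.

A \emph{PTRS} $\Sys$ is a possibly infinite set of rules $\ell\to\{p_j:r_j\}_j$,
where $\ell$ is not a variable and contains all variables of the $r_j$. It is
\emph{left-linear} if all $\ell$ are linear, \emph{right-linear} if all $r_j$ are
linear, and \emph{linear} if both hold. It is \emph{orthogonal} if it is
non-overlapping and left-linear, and \emph{non-erasing} if in each rule, every
variable of $\ell$ occurs in every $r_j$.

If $t|_\pi=\ell\sigma$, then there is a \emph{step}
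$t\to\{p_j:t[r_j\sigma]_\pi\}_j$ at position $\pi$. Steps are closed under
substitutions. If $\Sys$ is non-overlapping, then a step from $t$ is determined by
its position. The step is \emph{innermost} (written $\ito$) if $\ell\sigma$ is an
innermost redex, and \emph{leftmost-innermost} if moreover there is no redex at a
parallel position to the left of $\pi$. The letters f, i, and li refer to
arbitrary (``full''), innermost, and leftmost-innermost steps.

\begin{definition}[Rewrite Sequences]
We write $\{p_j:t_j\}_j\lift\biguplus_j p_j\cdot\mu_j$ if for each $j$, either
$t_j\to\mu_j$, or $t_j$ is a normal form and $\mu_j=\{1:t_j\}$. Here,
$p_j\cdot\mu_j$ is $\mu_j$ with all probabilities multiplied by $p_j$. For
$s\in\{\mathrm{f},\mathrm{i},\mathrm{li}\}$, an \emph{$s$-sequence} $\vec\mu$ is
an infinite sequence $\mu_0\lift\mu_1\lift\cdots$ that uses only $s$-steps. Its
\emph{expected derivation length} is $\edl(\vec\mu)=\sum_{n\ge0}(1-|\mu_n|)$.
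\end{definition}

Every term that is not a normal form admits a leftmost-innermost step. Hence, for
each $s$, every multi-distribution starts an $s$-sequence.

\begin{definition}[AST, PAST, SAST]
Let $\edh_s(t)$ be the supremum of $\edl(\vec\mu)$ over all $s$-sequences with
$\mu_0=\{1:t\}$. A PTRS is
\begin{itemize}
\item \emph{$s$AST} if $\lim_{n\to\infty}|\mu_n|=1$ for all $s$-sequences $\vec\mu$,
\item \emph{$s$PAST} if $\edl(\vec\mu)<\infty$ for all $s$-sequences $\vec\mu$,
\item \emph{$s$SAST} if $\edh_s(t)<\infty$ for all terms $t$.
\end{itemize}
It is \emph{wAST} (\emph{wPAST}) if for every term $t$, some f-sequence with
$\mu_0=\{1:t\}$ satisfies $\lim_{n\to\infty}|\mu_n|=1$ ($\edl(\vec\mu)<\infty$).
\end{definition}

\section{Relating Variants of AST}\label{sec:relating}

\subsection{From iAST to fAST}\label{sec:inner}

The following two systems from \cite{KFG} show what the proof has to exclude.

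\begin{counterexample}[Both Kinds of Linearity Matter \cite{KFG}]\label{ex:lin}
The non-overlapping PTRSs
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
\Sys_1: & \td(x)\to\{1:\tc(x,x)\} & \tg\to\{\tfrac34:\td(\tg),\ \tfrac14:\bot\}\\[3pt]
\Sys_2: & \tf(x,x)\to\{1:\tf(\ta,\ta)\} & \ta\to\{\tfrac12:\tb,\ \tfrac12:\tc\}
\end{array}
\]
are iAST but not fAST. In $\Sys_1$, the root step from $\td(\tg)$ copies the
innermost redex. In $\Sys_2$, the root step from $\tf(\ta,\ta)$ is no longer
possible once an innermost redex has been contracted.
\end{counterexample}

We prove the main theorem of \cite{KFG} in the following quantitative form.

\begin{theorem}[Innermost Rewriting is Slowest]\label{thm:main}
Let $\Sys$ be non-overlapping and linear. If $\vec\mu$ is an f-sequence and
$\vec\nu$ is an i-sequence with $\mu_0=\nu_0$, then
\[ |\nu_n|\le|\mu_n| \qquad\text{for all } n\in\mathbb{N}. \]
Hence, $\Sys$ is fAST iff it is iAST, fPAST iff it is iPAST, and fSAST iff it is
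iSAST.
\end{theorem}

The first lemma says that neither effect of Counterex.~\ref{ex:lin} can occur: a
step elsewhere in the term does not inspect an innermost redex and does not copy
it.

\begin{lemma}[Steps Around an Innermost Redex]\label{lem:context}
Let $\Sys$ be non-overlapping and linear, let $\rho$ be an innermost redex, and
let $C$ be a context. For every step $C[\rho]\to\mu$ that is not at the position
of the hole, there are contexts $C_j$ such that $\mu=\{p_j:C_j[\rho]\}_j$ and
\[ C[u]\to\{p_j:C_j[u]\}_j \qquad\text{for all terms } u. \]
\end{lemma}

\begin{proof}
Let the step use the rule $\ell\to\{p_j:r_j\}_j$ and the substitution $\sigma$ at
position $\pi$. As $\rho$ is innermost, $\pi$ is not below the hole, so it is a
position of $C$. We find a $\sigma'$ with $C|_\pi=\ell\sigma'$ such that each
$C_j=C[r_j\sigma']_\pi$ has at most one hole.

If $C|_\pi$ has no hole, take $\sigma'=\sigma$. Otherwise, the hole is at a
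position $\pi.\chi$ with $\chi\neq\varepsilon$ and $(\ell\sigma)|_\chi=\rho$.
Since there are no overlaps, $\chi$ is not a non-variable position of $\ell$. So
$\chi=\alpha.\beta$, where $\ell|_\alpha$ is a variable $x$. Let $\sigma'$ agree
with $\sigma$, except that $\sigma'(x)=\sigma(x)[\square]_\beta$. Then
$C|_\pi=\ell\sigma'$ because $x$ occurs only once in $\ell$, and $C_j$ has at most
one hole because $x$ occurs at most once in $r_j$.

Thus, $C\to\{p_j:C_j\}_j$ is a step at $\pi$. Now substitute $u$ for $\square$.
For $u=\rho$, this yields the given step. \qed
\end{proof}

\begin{definition}[Survival Probability]\label{def:w}
For all terms $t$, with $\sup\emptyset=0$, let
\[ w_0(t)=1 \qquad\text{and}\qquad w_{n+1}(t)=\sup\{\,w_n(\mu)\mid t\to\mu\,\}. \]
\end{definition}

All $w_n$ take values in $[0,1]$, and $w_1,w_2,\dots$ vanish on normal forms. On
all other terms $w_1$ is $1$, so $w_1(\mu)=1-|\mu|$. By definition,
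\begin{equation}\label{eq:step}
t\to\mu \qquad\text{implies}\qquad w_n(\mu)\le w_{n+1}(t).
\end{equation}
The point is that innermost steps achieve equality.

\begin{lemma}[Innermost Steps Attain the Supremum]\label{lem:optimal}
Let $\Sys$ be non-overlapping and linear. If $t\ito\nu$, then
$w_n(\nu)=w_{n+1}(t)$ for all $n\in\mathbb{N}$.
\end{lemma}

\begin{proof}
Let $\rho$ be the contracted redex and let $\rho\to\{q_k:\rho_k\}_k$ be its unique
step. For a context $C$, put $\nu_C=\{q_k:C[\rho_k]\}_k$. The given step has the
form $C[\rho]\to\nu_C$. So by \eqref{eq:step}, it suffices to prove
\[ w_{n+1}(C[\rho])\le w_n(\nu_C)
   \qquad\text{for all contexts $C$, with or without a hole.} \]
We use induction on $n$. For $n=0$, the right-hand side is $1$. For $n>0$, we have
to show $w_n(\mu)\le w_n(\nu_C)$ for every step $C[\rho]\to\mu$. If the step is at
the hole, then $\mu=\nu_C$. Otherwise, Lemma~\ref{lem:context} provides contexts
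$C_j$, and
\begin{equation}\label{eq:swap}
\begin{aligned}
w_n(\mu)=\sum_j p_j\,w_n(C_j[\rho])
 &\le \sum_j p_j\sum_k q_k\,w_{n-1}(C_j[\rho_k])\\
 &=   \sum_k q_k\sum_j p_j\,w_{n-1}(C_j[\rho_k])\\
 &\le \sum_k q_k\,w_n(C[\rho_k]) \;=\; w_n(\nu_C).
\end{aligned}
\end{equation}
The first inequality is the induction hypothesis for the $C_j$. The second is
\eqref{eq:step} for the steps $C[\rho_k]\to\{p_j:C_j[\rho_k]\}_j$. \qed
\end{proof}

\begin{proof}[of Thm.~\ref{thm:main}]
Let $k\ge1$ and $\mu\lift\mu'$. Summing \eqref{eq:step} over the entries of $\mu$
gives $w_k(\mu')\le w_{k+1}(\mu)$, since normal forms contribute $0$ to both
sides. If only innermost steps are used, then Lemma~\ref{lem:optimal} gives
equality. Applying both facts $n$ times, we get
\begin{equation}\label{eq:chain}
1-|\mu_n| \;=\; w_1(\mu_n)\;\le\; w_{n+1}(\mu_0)\;=\;w_{n+1}(\nu_0)
\;=\;w_1(\nu_n)\;=\;1-|\nu_n|.
\end{equation}
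Thus, $\lim_n|\nu_n|\le\lim_n|\mu_n|$ and $\edl(\vec\mu)\le\edl(\vec\nu)$. As
every $\mu_0$ starts an i-sequence, iAST, iPAST, and iSAST imply fAST, fPAST, and
fSAST, respectively. The converses hold because every i-sequence is an
f-sequence. \qed
\end{proof}

This completes the proof. Note that \eqref{eq:chain} also yields
$\edh_{\mathrm{f}}(t)=\edh_{\mathrm{i}}(t)=\sum_{n\ge1}w_n(t)$, and that every
i-sequence from $\{1:t\}$ attains this value. So for non-overlapping linear PTRSs,
iPAST already implies fSAST.

\subsection{From wAST to fAST}

The inequality in Thm.~\ref{thm:main} can be strict. With the rules
$\tf(x)\to\{1:\tb\}$ and $\ta\to\{1:\ta\}$, the term $\tf(\ta)$ reaches a normal
form in one root step, but never by innermost steps. Erasure is the only cause of
this, which gives \cite[Thm.~20]{KFG}.

\begin{theorem}[Non-Erasing Systems]\label{thm:weak}
Let $\Sys$ be non-overlapping, linear, and non-erasing. Then
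$1-|\mu_n|=w_{n+1}(\mu_0)$ for every f-sequence $\vec\mu$ and all $n$. Hence,
$\Sys$ is fAST iff it is wAST, and fPAST iff it is wPAST.
\end{theorem}

\begin{proof}
We show $w_n(\mu)=w_{n+1}(t)$ for \emph{all} steps $t\to\mu$ by induction on $n$.
For $n=0$, both sides are $1$. For $n>0$, write $t=C[\rho]$, where $\rho$ is an
innermost redex and $C$ has a hole. If the step is at the hole, apply
Lemma~\ref{lem:optimal}. Otherwise, each $C_j$ constructed in
Lemma~\ref{lem:context} has a hole, as $\Sys$ is non-erasing. So the first
inequality in \eqref{eq:swap} is an equality by Lemma~\ref{lem:optimal}, and the
second is one by the induction hypothesis. Thus,
$w_n(\mu)=w_n(\nu_C)=w_{n+1}(t)$.

Now \eqref{eq:chain} holds with equality. So wAST (wPAST) means that $w_n(t)$
tends to $0$ (is summable over $n$) for all $t$. This is equivalent to fAST
(fPAST), since $w_n(\mu_0)$ is a finite convex combination of such values. \qed
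\end{proof}

\subsection{From liAST to iAST}

If we only compare innermost steps with each other, then linearity is not needed.
This gives \cite[Thm.~22]{KFG}.

\begin{theorem}[The Order of Innermost Steps is Irrelevant]\label{thm:li}
Let $\Sys$ be non-overlapping. Then $|\mu_n|=|\nu_n|$ for all $n$ and all
i-sequences with $\mu_0=\nu_0$. Hence, $\Sys$ is iAST iff it is liAST, and
likewise for PAST and SAST.
\end{theorem}

\begin{proof}
Read $\to$ as $\ito$ throughout Lemma~\ref{lem:context}, Def.~\ref{def:w}, and
Lemma~\ref{lem:optimal}. An innermost redex cannot have $\rho$ as a proper
subterm. So in Lemma~\ref{lem:context}, only the case where $C|_\pi$ has no hole
remains. This case does not use linearity, and the step from $C[u]$ contracts the
same innermost redex $\ell\sigma$ for all $u$. The proof of
Lemma~\ref{lem:optimal} is unchanged. As in \eqref{eq:chain}, we obtain
$1-|\nu_n|=w_{n+1}(\nu_0)$ for every i-sequence. The equivalences follow because
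every $\nu_0$ starts an li-sequence, which is an i-sequence. \qed
\end{proof}

\section{Relaxing Linearity}\label{sec:linearity}

Sect.~5 of \cite{KFG} proposes replacements for both halves of linearity. We
consider them in turn.

\subsection{Spareness Instead of Right-Linearity}

A symbol is \emph{defined} if it is the root of a left-hand side. A term is
\emph{basic} if its root is defined and no other symbol in it is. Let $B$ be the
least set that contains the basic terms and, whenever $t\in B$ and $t\to\mu$, all
terms of $\mu$. A PTRS is \emph{spare} \cite{FG,KFG} if for every step from a term
in $B$ with a rule $\ell\to\{p_j:r_j\}_j$ and a substitution $\sigma$, the term
$\sigma(x)$ is a normal form whenever $x$ occurs more than once in some $r_j$.

\begin{theorem}[Spare Systems]\label{thm:spare}
Let $\Sys$ be orthogonal and spare. Then the conclusions of Thm.~\ref{thm:main}
hold if one only considers sequences that start with $\{1:t\}$ for a basic
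term $t$.
\end{theorem}

\begin{proof}
Right-linearity was only used in Lemma~\ref{lem:context}, to see that $x$ occurs
at most once in each $r_j$. If $C[\rho]\in B$, then this follows from spareness,
because $\sigma(x)$ contains the redex $\rho$. In Lemma~\ref{lem:optimal},
restrict the induction to contexts with $C[\rho]\in B$. This is possible, as the
hypothesis is only applied to the $C_j$, and $C_j[\rho]\in B$. So
Lemma~\ref{lem:optimal} holds for all $t\in B$, and \eqref{eq:chain} follows as
before. \qed
\end{proof}

\subsection{Simultaneous Rewriting Does Not Replace Left-Linearity}

An \emph{innermost simultaneous step} selects one or more occurrences of the same
innermost redex $\ell\sigma$ and, with probability $p_j$, replaces all of them by
$r_j\sigma$. According to \cite[Sect.~5]{KFG}, if a non-overlapping right-linear
PTRS is AST (PAST) for these steps, then it is fAST (fPAST). The same is stated
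for non-overlapping spare PTRSs on basic terms. A footnote in the arXiv version
warns of mistakes in that section and refers to \cite{KG25} for corrections. We
only address the two statements as given in \cite{KFG}, and both are false.

\begin{counterexample}[A Copy May Be Created Too Late]
The PTRS
\[
\tg(x)\to\{1:\tf(x,\ta)\}\qquad
\tf(x,x)\to\{1:\tg(\ta)\}\qquad
\ta\to\{\tfrac12:\tb,\ \tfrac12:\tc\}
\]
is non-overlapping and right-linear, and hence spare. It is not fAST on basic
terms, since
$\tf(\tb,\tb),\,\tg(\ta),\,\tf(\ta,\ta),\,\tg(\ta),\,\dots$ is an infinite
reduction with probability $1$. But innermost rewriting must contract the $\ta$ in
$\tg(\ta)$ before the second $\ta$ exists, so these two cannot be contracted
simultaneously.

To prove PAST for innermost simultaneous steps, give weight $1$ to $\ta$ and
weight $6$ to every term $\tg(t)$. A term $\tf(u,v)$ has weight $0$ if it is a
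normal form, $4$ if $u$ is a normal form and $v=\ta$, and $8$ otherwise. All other
terms have weight $0$. Let $R(t)$ be the sum of the weights of $t|_\pi$ over all
positions $\pi$ of $t$. Then $R$ vanishes on normal forms. The innermost redexes
are $\ta$, $\tg(u)$, and $\tf(u,u)$ for normal forms $u$. Their $R$-values are
$1$, $6$, and $8$, and those of their reducts are $0$, $5$, and $7$.

Strictly above the contracted redexes, a weight can only grow at a subterm
$\tf(u,\ta)$ of weight $4$. This subterm becomes $\tf(u,\tb)$ or $\tf(u,\tc)$ with
probability $\frac12$ each. At least one of these is a normal form, so the
expected new weight is at most $4$. Hence, $R(\mu)\le R(t)-1$ for every innermost
simultaneous step from $t$ to $\mu$. For a sequence $\vec\mu$ of such steps, this
gives $R(\mu_{n+1})\le R(\mu_n)-(1-|\mu_n|)$. Thus,
$\edl(\vec\mu)\le R(\mu_0)<\infty$, and in particular $\lim_n|\mu_n|=1$.
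\end{counterexample}

\section{Conclusion}

For non-overlapping linear PTRSs, the equivalence of innermost and full AST, PAST,
and SAST comes down to the calculation \eqref{eq:swap}. The same calculation
handles weak termination of such systems if they are also non-erasing,
leftmost-innermost rewriting for all non-overlapping systems, and orthogonal spare
systems on basic terms. Our argument uses that each position admits at most one
step. So it does not settle the question from \cite{KFG} whether iAST implies fAST
for linear locally confluent overlay systems.

\end{document}
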